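# The Banach spaces where variational inequalities are solvable in small balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space and $0<s\le 1$. We show that the variational inequality associated to each $s$-Hölder function $\Phi$ with values in $X^*$ is solvable in all small enough balls centered at $0$ if and only if the slices of depth $\delta$ of the unit ball have measure of noncompactness $O(\delta^{1/(1+s)})$, locally uniformly in the direction. We also determine the least smoothness of $\Phi$ ensuring such solvability in the classical spaces: it has order $p-1$ in $\ell_p$ ($1<p<\infty$) and order $1$ in $L_p$ ($1<p\le2$). In $L_p$ with $2<p<\infty$, there is a continuous affine $\Phi$ with no solution in any ball centered at $0$.

## 1. INTRODUCTION

Throughout, $X\neq\{0\}$ is a real Banach space. We denote by $B_r$ and $S_r$ the closed ball and the sphere of radius $r$ centered at $0$, and we write $B=B_1$. A function $\Phi:B_r\to X^*$ gives rise to the variational inequality
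$$x\in B_r,\qquad \sup_{y\in B_r}\langle\Phi(x),x-y\rangle\le0 .\tag{1}$$

In finite dimension, (1) is solvable for every continuous $\Phi$ ([6]). In an infinite-dimensional Hilbert space, for a given $r$, it can fail to be solvable for a continuous affine $\Phi$ ([5]). Ricceri ([13]) discovered that small balls behave better: in a Hilbert space, if $\Phi$ is $C^{1,1}$, $\Phi(0)\ne0$ and a weak semicontinuity condition holds, then for all small $r$ there is a solution of (1), which also solves the Minty inequality. He removed the semicontinuity condition in [14].

In that result, the roundness of the ball and the smoothness of $\Phi$ replace both monotonicity and compactness. This suggests a question: *which balls are round enough, and can more smoothness make up for less roundness?* We consider solvability only, since uniqueness already fails for some constant $\Phi$ when the norm is not strictly convex.

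Write $s>0$ as $s=k+\beta$, with $k$ an integer and $0<\beta\le1$. Call a function *$s$-smooth* if it is $k$ times Fréchet differentiable and its $k$-th derivative is $\beta$-Hölder. Thus $1$-smooth means Lipschitzian and $2$-smooth means $C^{1,1}$. We study the following property of $X$:

$(P_s)$ for each $\rho>0$ and each $s$-smooth $\Phi:B_\rho\to X^*$, problem (1) is solvable for all $r>0$ small enough.

Only the case $\Phi(0)\neq0$ matters, as otherwise $0$ is a solution. By [14], Hilbert spaces have $(P_2)$. In fact, the contraction principle, applied to $x\mapsto-r\Phi(x)/\|\Phi(x)\|$, gives $(P_1)$. This argument, for which we claim no novelty, extends to spaces with modulus of convexity of power type $2$, the class used in [1] for another problem on small balls.

It turns out that uniform convexity is not the relevant notion. For $s\le1$, Theorem 2.3 characterizes $(P_s)$, in arbitrary Banach spaces, by a quantitative form of Rolewicz's condition on slices ([15]). Theorems 2.4 and 2.5 are its uniform and isomorphic versions. For $s>1$ we do not give a general characterization, but we settle the classical cases: extra smoothness compensates for a flatter ball in $\ell_p$, with the exact threshold $p-1$ (Theorem 2.6), while it never does in $L_p$ (Theorem 2.7).

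The existence part uses the Galerkin scheme familiar from pseudomonotone operators ([2]). Most of the work is in the converse (Theorem 2.2), where Lemma 2.2 adapts Lin and Sternfeld's idea of using a cone over an infinite broken line ([11]).

## 2. RESULTS

For $g\in X^*$ and $\delta\ge0$, put
$$T(g,\delta)=\{x\in B:\langle g,x\rangle\ge\|g\|-\delta\},\qquad D(g)=T(g,0).$$
So $x$ solves (1) exactly when $x/r\in D(-\Phi(x))$.

For a bounded set $E$, the Kuratowski measure $\alpha(E)$ is the infimum of the numbers $d$ such that finitely many sets of diameter at most $d$ cover $E$. We use two elementary facts.

$(m_1)$ If $\alpha(E)>2t$, then finitely many balls of radius $t$ cannot cover $E$.

$(m_2)$ If a net $(x_i)$ is eventually in $E$, converges weakly to $x$, and $\liminf\|x_i-x\|\ge t$, then $\alpha(E)\ge t$.

For $(m_2)$, note that some member of a finite cover of $E$ contains a subnet, and that taking the weak closure does not increase the diameter.

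We begin with an existence result.

**THEOREM 2.1.** - *Let $X$ be reflexive, let $f\in X^*$, and let $s,\varepsilon,C>0$ be such that*
$$\alpha(T(g,\delta))^{1+s}\le C\delta\qquad\text{whenever }\|g-f\|\le\varepsilon,\ \delta>0.\tag{2}$$
*Let $F:B\to X^*$ be continuous, with $\sup_B\|F-f\|\le\varepsilon$. Assume that, for some $L\in[0,1/C[$,*
$$\limsup\,\langle F(x_i),x_i-x\rangle\le Lt^{1+s}\tag{3}$$
*whenever a net $(x_i)$ in $B$ converges weakly to $x$ and $\|x_i-x\|\to t$. Then there is $x\in B$ such that $x\in D(F(x))$.*

PROOF. For each finite-dimensional subspace $Y$, the Hartman–Stampacchia theorem gives $x_Y\in B\cap Y$ with $\langle F(x_Y),y-x_Y\rangle\le0$ for all $y\in B\cap Y$. Order the subspaces by inclusion and choose a subnet $(x_i)$ such that
$$x_i\to x\ \text{ and }\ F(x_i)\to g\ \text{ weakly},\qquad \|x_i-x\|\to t,\qquad\langle F(x_i),x_i\rangle\to m .$$
Then $\|g-f\|\le\varepsilon$. Moreover, $m\ge\langle g,y\rangle$ for all $y\in B$, so $m\ge\|g\|$. By (3),
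$$\|g\|-\langle g,x\rangle\le m-\langle g,x\rangle\le Lt^{1+s}.$$
Hence, for each $\delta>Lt^{1+s}$, the net is eventually in $T(g,\delta)$. From $(m_2)$ and (2) we get $t^{1+s}\le CLt^{1+s}$, so $t=0$. By continuity $g=F(x)$, and the last display gives $x\in D(g)$. △

If $s\le1$, then (3) holds for every $F$ which is $s$-Hölder with constant $L$, because $\langle F(x),x_i-x\rangle\to0$.

Three lemmas prepare the converse.

**LEMMA 2.1.** - *Let $X$ be reflexive and let $(y_n)$ be a sequence in $B$ with mutual distances at least $t>0$. Then there are a subsequence $(x_n)$, converging weakly to some $\bar x$, and a weakly null sequence $(h_n)$ in $X^*$ such that*
$$\|h_n\|\le\frac5t,\quad\langle h_n,x_n\rangle\ge1,\quad|\langle h_n,\bar x\rangle|\le\frac18,\quad|\langle h_m,x_n\rangle|\le\frac18\quad(m\ne n).\tag{4}$$

PROOF. We may suppose that $y_n\to\bar x$ weakly and $\|y_n-\bar x\|\ge t/2$. Take norm-one functionals $f_n$ with $\langle f_n,y_n-\bar x\rangle=\|y_n-\bar x\|$. We may also suppose that $f_n\to f$ weakly. Put $h_n=\frac5{2t}(f_n-f)$. Since
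$$\langle f_n-f,y_n\rangle=\|y_n-\bar x\|-\langle f,y_n-\bar x\rangle+\langle f_n-f,\bar x\rangle,$$
for large $n$ we have $\langle h_n,y_n\rangle\ge1$, and also $|\langle h_n,\bar x\rangle|<1/8$. For fixed $m$, we have $\langle h_m,y_n\rangle\to\langle h_m,\bar x\rangle$ and $\langle h_n,y_m\rangle\to0$. A recursive choice of indices now gives (4). △

Let $W$ be the set of all non-increasing, finitely supported sequences $(w_j)_{j\ge1}$ in $[0,1]$, with the sup distance. Let $\Delta\subset\ell_1$ be the set of all convex combinations of at most three of the unit vectors $e_1,e_2,\dots$.

**LEMMA 2.2.** - *There is a function $a:W\to\Delta$, Lipschitzian with constant $60$, with the following property: if $w\in W$ and $m,n$ are the first and the last index in the support of $a(w)$, then $w_m<1$ or $w_{n+1}>0$.*

PROOF. Let $\Gamma$ be the set of all $w\in W$ having at most one entry in $]0,1[$. Put $\chi(\xi)=\min\{1,(3\xi-1)^+\}$ and
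$$\sigma(w)=\sum_j\chi(w_j),\qquad\mu(w)=\min\{2,\,12\operatorname{dist}(w,\Gamma)\}.$$
Let $e:\mathbf R\to\ell_1$ equal $e_1$ on $]-\infty,1]$, satisfy $e(j)=e_j$, and be affine on $[j,j+1]$ for each $j\geq1$. Writing $\sigma=\sigma(w)$ and $\mu=\mu(w)$, define
$$a(w)=\begin{cases}e(\sigma+1-2\mu)&\text{if }0\le\mu\le1,\\ (2-\mu)\,e(\sigma-1)+(\mu-1)\,e_1&\text{if }1\le\mu\le2.\end{cases}$$
The right-hand side lies in $\Delta$. It is Lipschitzian with constant $2$ in $\sigma$ and with constant $4$ in $\mu$.

Let $w,w'\in W$ be at distance $d$. If $d\ge1/6$, then $\|a(w)-a(w')\|\le2\le12d$. So let $d<1/6$. If one of the two points is at distance at least $1/3$ from $\Gamma$, then $a(w)=a(w')=e_1$. Otherwise, each of them has at most one entry in $[1/3,2/3]$, and so $\chi(w_j)\ne\chi(w'_j)$ for at most two indices. Then $|\sigma(w)-\sigma(w')|\le6d$ and $\|a(w)-a(w')\|\le12d+48d=60d$.

Now suppose that $w_m=1$ and $w_{n+1}=0$. Then $m\le\sigma\le n$. If $n\le m+1$, then $w\in\Gamma$, so $a(w)=e(\sigma+1)$ is supported in $[m+1,+\infty[$, contradicting the definition of $m$. If $n\ge m+2$, then $a(w)$ is not a value of $e$, so it is given by the second formula. It is then supported in $[1,n-1]$, contradicting the definition of $n$. △

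**LEMMA 2.3.** - *Let $X$ be reflexive and let $g\in X^*$ satisfy $\inf_{\delta>0}\alpha(T(g,\delta))>0$. Then there are functions $\Psi:B\to X^*$, with arbitrarily small sup norm and Lipschitz constant, such that $x\notin D(g+\Psi(x))$ for all $x\in B$.*

PROOF. By $(m_1)$, for some $t>0$ we can choose points $y_n\in T(g,1/n)$ with mutual distances at least $t$. Apply Lemma 2.1. Then $\langle g,x_n\rangle\to\|g\|$ and $\bar x\in D(g)$. For $x\in B$, put
$$u_n(x)=\langle h_n,x-\bar x\rangle,\qquad Q(x)=\sum_n2^{-n}u_n(x)^2,\qquad A(x)=\sum_n2^{-n}u_n(x)h_n .$$
By dominated convergence, $Q(x_n)\to0$. Also,
$$\langle A(x),\bar x-x\rangle=-Q(x),\qquad\langle A(x),y-x\rangle\le Q(y)\quad(y\in B).\tag{5}$$

Fix $\kappa>0$ and choose $n_0<n_1<\dots$ such that
$$Q(x_{n_i})+\kappa^{-1}(\|g\|-\langle g,x_{n_i}\rangle)\le2^{-i-5}.\tag{6}$$
Define $\gamma:[0,1]\to X^*$ by $\gamma(0)=0$, $\gamma(2^{-i})=2^{-i}h_{n_i}$ and affine interpolation. It is Lipschitzian with constant $15/t$. Set
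$$\tau(x)=\Big(1-4\sup_n|u_n(x)|\Big)^+,\qquad\Psi(x)=\kappa\big(\gamma(\tau(x))-A(x)\big).$$
The sup norm and the Lipschitz constant of $\Psi$ are at most $\kappa$ times a number depending only on $t$.

Suppose that $x\in D(g+\Psi(x))$ and write $\tau=\tau(x)$. For all $y\in B$,
$$\langle\gamma(\tau),y-x\rangle\le\langle A(x),y-x\rangle+\kappa^{-1}(\|g\|-\langle g,y\rangle).\tag{7}$$
If $\tau=0$, the choice $y=\bar x$ gives $Q(x)=0$, and hence $\tau=1$, which is impossible.

So $2^{-j-1}\le\tau\le2^{-j}$ for some $j\ge0$, and $\gamma(\tau)=\tau h$, where $h$ is a convex combination of $h_{n_j}$ and $h_{n_{j+1}}$. Choose $i\in\{j,j+1\}$ so that $h_{n_i}$ has weight at least $1/2$, and take $y=x_{n_i}$. By (4),
$$\langle h,y-\bar x\rangle\ge\frac12\cdot\frac78-\frac12\cdot\frac14=\frac5{16},$$
while $\langle h,x-\bar x\rangle<1/4$ because $\tau>0$. Thus the left-hand side of (7) is greater than $\tau/16\ge2^{-i-5}$. By (5) and (6), the right-hand side is at most $2^{-i-5}$, a contradiction. △

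The next result turns any noncompact slice into an unsolvable variational inequality, with bounds independent of the space.

**THEOREM 2.2.** - *There is a universal constant $C_0$ with the following property. Let $X$ be reflexive, $g\in X^*$, $\delta>0$, and suppose that $\theta:=\alpha(T(g,\delta))>0$. Then there is $\Psi:B\to X^*$ such that*
$$\sup_B\|\Psi\|\le\frac{C_0\delta}{\theta},\qquad\operatorname{Lip}(\Psi)\le\frac{C_0\delta}{\theta^2},$$
*and $x\notin D(g+\Psi(x))$ for all $x\in B$.*

PROOF. Put $t=\theta/3$ and $Z=\{g'\in X^*:\|g'-g\|\le40\delta/t\}$. If some $g'\in Z$ satisfies the hypothesis of Lemma 2.3, we take $\Psi=g'-g+\Psi'$, where $\Psi'$ is a small enough function given by that lemma. So we may assume that
$$\lim_{\eta\to0^+}\alpha(T(g',\eta))=0\qquad\text{for all }g'\in Z.$$
Then $D(E):=\bigcup_{g'\in E}D(g')$ is relatively compact for each compact $E\subseteq Z$. Indeed, if $z_k\in D(g_k)$ and $g_k\to g'\in E$, then $z_k\in T(g',2\|g_k-g'\|)$, so the set of all $z_k$ has Kuratowski measure zero.

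By $(m_1)$ and Lemma 2.1, there are points $x_n\in T(g,\delta)$ and a weakly null sequence $(h_n)$ satisfying (4). This sequence tends to $0$ uniformly on compact sets, and $g+8\delta h_n\in Z$. Hence, passing recursively to a subsequence, we can ensure that
$$\langle h_j,x\rangle\le\frac1{16}\qquad\text{if }j>n\text{ and }x\in D\big(g+8\delta\operatorname{conv}\{h_1,\dots,h_n\}\big).\tag{8}$$
Define $w:B\to W$ by
$$w_n(x)=\min\Big\{1,\Big(16\sup_{j\ge n}\langle h_j,x\rangle-1\Big)^+\Big\}.$$
The support of $w(x)$ is finite since $\langle h_j,x\rangle\to0$, and $w$ is Lipschitzian with constant $80/t$. With $a$ as in Lemma 2.2, set
$$\Psi(x)=8\delta\sum_ja_j(w(x))\,h_j .$$
Then $\sup_B\|\Psi\|\le40\delta/t$ and $\operatorname{Lip}(\Psi)\le40\cdot60\cdot80\,\delta/t^2$.

Suppose that $x\in D(g+\Psi(x))$. Write $\Psi(x)=8\delta h$, and let $m,n$ be the first and the last index in the support of $a(w(x))$. By (8), $w_{n+1}(x)=0$. Choose $i$ with $a_i(w(x))\ge1/3$. By (4), $\langle h,x_i\rangle\ge\frac13-\frac23\cdot\frac18=\frac14$. Therefore
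$$\|g\|+8\delta\langle h,x\rangle\ge\langle g+8\delta h,x\rangle\ge\langle g+8\delta h,x_i\rangle\ge\|g\|+\delta .$$
So $\langle h,x\rangle\ge1/8$, and hence $\langle h_j,x\rangle\ge1/8$ for some $j\ge m$. This gives $w_m(x)=1$, contrary to Lemma 2.2. △

For $0<s\le1$, let $\|\Psi\|_s$ be the sum of the sup norm and the $s$-Hölder constant of $\Psi$. Treating separately the cases $\|x-y\|\le\theta$ and $\|x-y\|>\theta$, and using $\theta\le2$, we see that the function of Theorem 2.2 satisfies
$$\|\Psi\|_s\le\frac{4C_0\,\delta}{\alpha(T(g,\delta))^{1+s}}.\tag{9}$$

We can now prove the characterization.

**THEOREM 2.3.** - *For any real Banach space $X$ and any $s\in\,]0,1]$, these two conditions are equivalent:*

*(i) $X$ has $(P_s)$;*

*(ii) for each $f\in X^*\setminus\{0\}$ there are $\varepsilon,C>0$ such that $\alpha(T(g,\delta))^{1+s}\le C\delta$ whenever $\|g-f\|\le\varepsilon$ and $\delta>0$.*

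*Either of them implies that $X$ is reflexive.*

PROOF. Under either condition, $D(f)\ne\emptyset$ for all $f\neq0$. For (i), use the constant function $-f$. For (ii), recall that a decreasing sequence of non-empty closed sets whose Kuratowski measures tend to $0$ has non-empty intersection. So every functional attains its norm, and $X$ is reflexive by James' theorem ([8]).

Assume (ii). Let $\Phi:B_\rho\to X^*$ be $s$-Hölder with constant $K$, and let $f=-\Phi(0)\ne0$. If $r\le\rho$, $Kr^s\le\varepsilon$ and $CKr^s<1$, then Theorem 2.1 applies to $F(x)=-\Phi(rx)$ with $L=Kr^s$. Hence (1) is solvable, and (i) holds.

Now assume that (ii) fails at some $f\ne0$. Then there are pairs $(g,\delta)$ for which both $\|g-f\|$ and $\delta/\alpha(T(g,\delta))^{1+s}$ are arbitrarily small. Put $\Theta=g-f+\Psi$, with $\Psi$ given by Theorem 2.2. In view of (9), we obtain functions $\Theta:B\to X^*$, with $\|\Theta\|_s$ arbitrarily small, such that
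$$x\notin D(f+\Theta(x))\qquad\text{for all }x\in B.\tag{10}$$

Let $\pi:X\to B$ be the radial retraction, which is Lipschitzian. For $k\ge1$, put $r_k=4^{-k}$ and
$$\Lambda_k(x)=\Big(1-2\Big|\frac{\|x\|}{r_k}-1\Big|\Big)^+\,\Theta_k\Big(\pi\Big(\frac x{r_k}\Big)\Big),$$
where $\Theta_k$ satisfies (10) and is so small that $\|\Lambda_k\|_s\le2^{-k-1}\|f\|$. The function $\Phi=-f-\sum_k\Lambda_k$ is $s$-Hölder on $X$ and never vanishes. So any solution $x$ of (1) with $r=r_k$ lies on $S_{r_k}$. There all the $\Lambda_j$ with $j\neq k$ vanish, and $-\Phi(x)=f+\Theta_k(x/r_k)$. This contradicts (10). Thus (1) is unsolvable for every $r_k$, and (i) fails. △

The radius in [13] is bounded below in terms of numerical data of $\Phi$. We next describe the spaces where such a bound exists. For $p>1$, consider the condition

$(A_p)$ $X$ is reflexive and there is $c>0$ such that $\|x\|\le1-ct^p$ whenever $t>0$ and $x$ is the weak limit of a sequence $(x_n)$ in $B$ with $\|x_n-x\|\ge t$.

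This is near uniform convexity ([7]) with a modulus of power type $p$, also known as reflexivity together with asymptotic uniform convexity of power type $p$ ([9]). It implies
$$\alpha(T(g,\delta))^p\le\frac{4^p\delta}{c\|g\|}\qquad(g\ne0,\ \delta>0).\tag{11}$$
Indeed, if $\alpha(T(g,\delta))>4t$, then by $(m_1)$ the slice contains a sequence with mutual distances at least $2t$. A subsequence converges weakly to a point $x$ of the slice and stays at distance at least $t$ from it. So $\|g\|-\delta\le\|g\|(1-ct^p)$.

**THEOREM 2.4.** - *Let $s\in\,]0,1]$. Then $X$ satisfies $(A_{1+s})$ if and only if there is $\kappa>0$ such that (1) is solvable whenever $\Phi:B_r\to X^*$ is $s$-Hölder with constant $K$ and $Kr^s\le\kappa\|\Phi(0)\|$.*

PROOF. Assume $(A_{1+s})$ and let $f=-\Phi(0)\neq0$. By (11), condition (2) holds with $\varepsilon=\|f\|/2$ and $C=32/(c\|f\|)$. Theorem 2.1, applied to $F(x)=-\Phi(rx)$, shows that $\kappa=\min\{1/2,c/64\}$ works.

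Conversely, if $\kappa$ exists, then $X$ has $(P_s)$ and so is reflexive. Let $x_n,x,t$ be as in $(A_{1+s})$. Take $g$ with $\|g\|=1$ and $\langle g,x\rangle=\|x\|$, and let $\delta>1-\|x\|$. By $(m_2)$, $\alpha(T(g,\delta))\ge t$. With $\Psi$ given by Theorem 2.2, problem (1) is unsolvable for $\Phi=-g-\Psi$ and $r=1$. Hence $\|\Psi\|_s>\kappa(1-\|\Psi\|_s)$. Using (9) and letting $\delta$ decrease to $1-\|x\|$, we get
$$1-\|x\|\ge\frac{\kappa}{4C_0(1+\kappa)}\,t^{1+s}.\qquad\triangle$$

For instance, in an $\ell_p$-sum of finite-dimensional spaces ($1<p<\infty$), weak convergence of $x_n$ to $x$ gives
$$\limsup\|x_n\|^p=\|x\|^p+\limsup\|x_n-x\|^p,$$
so $(A_p)$ holds with $c=1/p$. In particular, $(\bigoplus_n\ell_\infty^n)_{\ell_2}$ has $(P_1)$, although it has no equivalent uniformly convex norm.

The proof of the isomorphic version uses a symmetrization which is standard for smooth norms (compare [4]).

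**THEOREM 2.5.** - *Let $s\in\,]0,1]$. Then $X$ has an equivalent norm with $(P_s)$ if and only if it has an equivalent norm with $(A_{1+s})$.*

PROOF. One implication follows from Theorem 2.4. For the other, suppose that $X$ has $(P_s)$. Since $X$ is reflexive, its norm has a Fréchet derivative $f$ at some $x_0\in S_1$ ([3], Chapter I). Take $\varepsilon,C$ from Theorem 2.3. By Šmulian's lemma, there is $\eta\in\,]0,1[$ such that, if $\|z-x_0\|\le\eta$, every norm-one functional norming $z$ is within $\varepsilon$ of $f$.

The function
$$N(x)=\|x_0+x\|+\|x_0-x\|-2+\|x\|$$
is even, convex, Lipschitzian with constant $3$, and satisfies $\|x\|\le N(x)\le3\|x\|$. So $V=\{N\le\eta\}$ is the unit ball of an equivalent norm $|\cdot|$, and $B_{\eta/3}\subseteq V\subseteq B_\eta$.

Let $(x_n)_{n\ge1}$ be a sequence in $V$ converging weakly to $x$, with $\|x_n-x\|\ge t$. Put $z_n=x_0+x_n$ and $z=x_0+x$. We may suppose that $\|z_n\|\to R$, where $0<\|z\|\le R\le2$. Apply $(m_2)$ to $z_n/\|z_n\|$ and to the slices of a functional norming $z$. This gives
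$$(t/R)^{1+s}\le C(1-\|z\|/R),$$
and so $R-\|z\|\ge t^{1+s}/(2C)$. The other terms of $N$ are weakly lower semicontinuous, so $N(x)\le\eta-t^{1+s}/(2C)$. Hence $x+\lambda V\subseteq V$ for $\lambda=t^{1+s}/(6C\eta)$, that is, $|x|\le1-\lambda$. As the two norms are equivalent, $|\cdot|$ satisfies $(A_{1+s})$. △

We now allow arbitrary $s>0$. In $\ell_p$ or $L_p$, let $q$ be the conjugate exponent and put $J(x)=|x|^{p-1}\operatorname{sgn}x$ pointwise. By the equality case of Hölder's inequality, a solution $x$ of (1) with $\Phi(x)\ne0$ satisfies
$$J(x)=-\lambda\Phi(x)\qquad\text{for some }\lambda>0.\tag{12}$$

**THEOREM 2.6.** - *Let $1<p<\infty$. Then $\ell_p$ has $(P_s)$ if and only if $s\ge p-1$. Moreover, there is $\Phi:\ell_p\to\ell_q$, $s$-smooth for every $s<p-1$, such that (1) is unsolvable for every $r>0$.*

PROOF. On a ball, smoothness of a given order implies smoothness of all lower orders. So, for sufficiency, we can take $s=p-1=k+\beta$. Let $\Phi$ be $s$-smooth, let $K$ be the Hölder constant of $\Phi^{(k)}$, and let $f=-\Phi(0)\ne0$. By (11), condition (2) holds for some $\varepsilon,C$.

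For $F(x)=-\Phi(rx)$ and $x,x+h\in B$, Taylor's formula gives
$$\langle F(x+h),h\rangle\le\sum_{j=0}^k\frac1{j!}\langle F^{(j)}(x)(h,\dots,h),h\rangle+Kr^s\|h\|^{1+s}.$$
The terms of the sum are continuous homogeneous polynomials in $h$, of degrees between $1$ and $k+1<p$. Every continuous real polynomial on $\ell_p$ of degree less than $p$ is weakly sequentially continuous ([12]). It is therefore weakly continuous on bounded sets, these being weakly metrizable. Thus (3) holds with $L=Kr^s$, and Theorem 2.1 applies for all small $r$.

The counterexample is built from a variant of Kakutani's shift ([10]). Take a $C^\infty$ function $\varphi:\mathbf R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$. Define $G:\ell_p\to\ell_q$ by
$$G(z)=\varphi(\|z\|^p)\,e_1+\varphi(\|z\|^p/2)\,(0,|z_1|^{p-1},|z_2|^{p-1},\dots).$$
We claim that
$$J(z)\ne\lambda G(z)\qquad\text{for all }z\in\ell_p,\ \lambda\ge1.\tag{13}$$
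Suppose that equality holds. If $\varphi(\|z\|^p)=0$, then $z_1=0$ and, by induction, $z=0$, contradicting $\varphi(0)=1$. If $\varphi(\|z\|^p)>0$, then $z_1\ne0$ and $\varphi(\|z\|^p/2)=1$. Thus $|z_{n+1}|\ge|z_n|$ for all $n$, which is impossible in $\ell_p$.

Next we check that $G$ is $(p-1)$-smooth. Let $\psi(\xi)$ be $|\xi|^{p-1}$ or $|\xi|^{p-1}\operatorname{sgn}\xi$. Then $\psi^{(k)}$ is $\beta$-Hölder and $|\psi^{(j)}(\xi)|\le\text{const}\,|\xi|^{p-1-j}$ for $j\le k$. For $j<k$,
$$|\psi^{(j)}(\xi+h)-\psi^{(j)}(\xi)-\psi^{(j+1)}(\xi)h|\le\text{const}\,(|\xi|+|h|)^{k-1-j}|h|^{1+\beta}.$$
A diagonal $j$-linear map from $\ell_p$ to $\ell_q$ has norm at most the $\ell_{p/(p-1-j)}$-norm of its coefficients. So, by Hölder's inequality, $z\mapsto(\psi(z_n))$ is $(p-1)$-smooth from $\ell_p$ to $\ell_q$, its $j$-th derivative being diagonal with coefficients $\psi^{(j)}(z_n)$. Since $\|\cdot\|^p$ has derivative $pJ$ and $G$ has bounded support, $G$ is $s$-smooth, with bounded derivatives, for each $s\le p-1$.

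Identify $\ell_p$ with the $\ell_p$-sum of $\mathbf R$ and a sequence of copies of $\ell_p$. For $x=(\xi,z^1,z^2,\dots)$, put
$$\Phi(x)=-\big(1,G_1(z^1),G_2(z^2),\dots\big),\qquad G_j(z)=j\,2^{-j(p-1)}G(2^jz).$$
For fixed $s<p-1$, the sup norms and the Hölder constant involved in the $s$-smoothness of $G_j$ are $O(j\,2^{-j(p-1-s)})$. These bounds are summable, so $\Phi$ is $s$-smooth. Since $\Phi$ never vanishes, a solution of (1) would satisfy (12). Then $J(2^jz^j)=\lambda j\,G(2^jz^j)$ for all $j$, which contradicts (13) when $j\ge1/\lambda$. △

Taking $p=2$, we see that in Ricceri's Hilbert space setting the existence of solutions cannot be guaranteed even for functions that are Hölder of every exponent below $1$.

Our last result concerns $L_p=L_p[0,1]$, which has the same modulus of convexity as $\ell_p$ but behaves differently for every $p\ne2$.

**THEOREM 2.7.** - *If $1<p\le2$, then $L_p$ has $(P_s)$ if and only if $s\ge1$. If $2<p<\infty$, there is a continuous affine $\Phi:L_p\to L_q$ such that (1) is unsolvable for every $r>0$. In particular, in this case $L_p$ has $(P_s)$ for no $s$.*

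PROOF. Let $p\le2$. The modulus of convexity of $L_p$ has power type $2$ ([3], Chapter V). Applying this to the midpoints $(x_n+x)/2$, we get $(A_2)$, and hence $(P_s)$ for $s\ge1$.

On the other hand, let $(\epsilon_n)$ be the Rademacher functions and let $0<t\le1$. The functions $(1+t\epsilon_n)/\sqrt{1+t^2}$ belong to $T(\mathbf 1,t^2)$ and have mutual distances at least $t/2$. So $\alpha(T(\mathbf 1,t^2))\ge t/2$, and Theorem 2.3 excludes $(P_s)$ for $s<1$.

Now let $p>2$. Put $H=L_2[0,1]$ and let $U:H\to L_q$ be a linear isometric embedding, obtained by sending an orthonormal basis to independent, suitably normalized, centered Gaussian variables. Let $M:H\to H$ be multiplication by the variable $\tau$, and put $b(\tau)=1-\tau$ and $\eta_j=4^{-j/(p-2)}$. Identify $L_p$ with the $\ell_p$-sum of a sequence of copies of itself. For $x=(z^1,z^2,\dots)$, set
$$v_j=MU^*z^j+\eta_jb,\qquad\Phi(x)=-\big(2^{-j}Uv_j\big)_{j\ge1}.$$
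This function is affine and continuous. Moreover, $v_j\ne0$, because $(1-\tau)/\tau$ is not square integrable.

Suppose that $x$ solves (1). By (12), there is $\lambda>0$ such that $J(z^j)=\lambda2^{-j}Uv_j$ for all $j$. Taking norms, and then pairing with $z^j$, we get
$$\|z^j\|^{p-1}=\lambda2^{-j}\|v_j\|,\qquad\langle v_j,U^*z^j\rangle=\|v_j\|\,\|z^j\|.$$
Since $\|U^*z^j\|\le\|z^j\|$, it follows that $U^*z^j=\mu_jv_j$, where $\mu_j=\|z^j\|/\|v_j\|$. Therefore
$$(1-\mu_j\tau)\,v_j(\tau)=\eta_j(1-\tau)\qquad\text{a.e. in }[0,1].$$
As $v_j\in H$, this forces $\mu_j\le1$, and then $\|v_j\|\le\eta_j$. Consequently,
$$\lambda2^{-j}=\mu_j^{p-1}\|v_j\|^{p-2}\le4^{-j}$$
for all $j$, which contradicts $\lambda>0$. △
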